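\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\DeclareMathOperator{\trace}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Homogeneous Polynomial Barrier Functions with Order-Optimal\\ Loss of Assistance in Linear Shared Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

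\begin{document}
\maketitle

\begin{abstract}
A shared-control safety filter can protect the pilot's workload and still reject most of the assistance that would have been safe. Uzun and Yildiz proved that a quadratic program anchored to the unassisted trajectory is always feasible and keeps a workload envelope invariant. For known stable linear pilot--plant models, this paper obtains these guarantees together with uniqueness of solutions and a bound on the assistance lost. With $n$ states and any finite number of symmetric linear or ellipsoidal deviation constraints, a homogeneous polynomial barrier of degree $2d$ gives the automation full authority on a $1/\kappa$-scaled copy of the largest set from which disengagement is safe, where
\[
\kappa\le c\,(1+n/d)^{\frac12+\frac1{2d}}
\]
and $c$ is an absolute constant. In the worst case over systems and constraints, this order is optimal among homogeneous polynomial barriers for every $n\ge3$ and every $d$. With the workload constraint alone, it is optimal for $d\ge\ln n$. The loss also tends to one as $d\to\infty$, uniformly over systems of a given dimension, whereas the loss of the earlier Gramian barrier is unbounded already for $n=3$.
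\end{abstract}

\section{Introduction}
\label{sec:intro}

Studies of human--automation interaction warn that assistance can hide a developing failure from the operator~\cite{norman} and can weaken the operator's ability to take over~\cite{endsley}. An assistance system should therefore keep the operator's effort near its unassisted level, and it should be safe to switch off at any instant. A system that never assists meets both requirements. A useful guarantee must also say how much assistance survives.

Control barrier functions enforce such requirements through a quadratic program (QP)~\cite{ames}. Uzun and Yildiz~\cite{uy} generate a workload envelope from an unassisted copy of the pilot--plant loop, and hold the true state near that copy with an ellipsoidal tube built from an observability Gramian. Their main result~\cite[Theorem~2]{uy} gives feasibility and forward invariance. It does not compare the tube with the set of all deviations from which disengagement is safe, which is a maximal output admissible set in the sense of Gilbert and Tan~\cite{gt}. We show that the gap between the two can be arbitrarily large.

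Closing this gap means approximating a convex set by a polynomial sublevel set that is \emph{exactly invariant}. Invariant ellipsoids are the classical choice~\cite{befb}. A known stiff example makes their peak bounds conservative by a factor approaching $2n-1$~\cite[Example~2]{abate}, and sharp ratios between quadratic bounds and Euclidean transient peaks are studied in~\cite{similarity}. Abate, Klett, Coogan and Feron~\cite{abate} improve the peak bounds in examples by passing to tensor powers of the state, and we use the same lifting. When invariance is not required, Barvinok~\cite{barvinok} approximates any norm on $\Reals^n$ by the root of a form of degree $2d$, for odd $d$, within a factor of order $(1+n/d)^{1/2}$. Parrilo and Jadbabaie~\cite{pj} apply this to joint spectral radii, where the error is absorbed into the growth rate. That is not possible here, since the loop may have an arbitrarily small stability margin. To our knowledge, the worst-case order of the invariant approximation factor was not known for any $d\ge2$.

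This paper determines that order for stable linear loops and uses it to strengthen the theorem of~\cite{uy}. Theorem~\ref{thm:barrier} gives a homogeneous barrier of degree $2d$ whose loss is at most $c(1+n/d)^{1/2+1/(2d)}$, whatever the damping, stiffness and number of constraints. Theorem~\ref{thm:main} shows that the resulting filter is always feasible, has unique solutions and preserves a prescribed workload envelope. With a large enough barrier gain, it also passes every safely disengageable assistance signal once that signal is divided by the loss bound. Theorem~\ref{thm:lower} gives a matching lower bound for homogeneous barriers, using loops of the type considered in~\cite{uy} and additional linear constraints. The worst-case loss is thus of order $n^{3/4}$ for quartic barriers and $n^{2/3}$ for sextic ones, and it is bounded exactly when the degree grows at least linearly with $n$.

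\section{Framework}
\label{sec:framework}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and a \emph{form} is a homogeneous polynomial. The letter $c$ denotes absolute constants that may change from line to line. In particular, $c^d$ absorbs fixed powers of $d$.

\subsection{Assisted and Baseline Dynamics}

As in~\cite{uy}, the pilot and the plant are aggregated into
\begin{equation}\label{eq:loop}
\dot x=Ax+B_ay_a+B_rr,\qquad y_h=Hx+d_hr,\qquad w_p=y_h^2+\dot y_h^2,
\end{equation}
where $x\in\Reals^n$, and the scalars $y_a$, $r$, $y_h$ and $w_p$ are the assistance, the reference, the pilot command and the workload.

\begin{assumption}\label{ass}
The matrix $A$ is Hurwitz, $HB_a=0$, and $r$ is $C^2$. The assistance lies in a compact interval $Y_a\ni0$. The unfiltered command $y_{a,\mathrm{nom}}(t,x)$ is measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals.
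\end{assumption}

The baseline $\bar x$ solves~\eqref{eq:loop} with $y_a=0$, and has command $\bar y_h$ and workload $\bar w_p$. The deviation $e=x-\bar x$ satisfies
\begin{equation}\label{eq:dev}
\dot e=Ae+B_ay_a,\qquad
\begin{bmatrix}y_h-\bar y_h\\ \dot y_h-\dot{\bar y}_h\end{bmatrix}=Ce,\qquad
C\triangleq\begin{bmatrix}H\\HA\end{bmatrix}.
\end{equation}
We impose finitely many constraints
\begin{equation}\label{eq:cons}
|C_\ell e|\le1,\qquad \ell=1,\dots,m,
\end{equation}
where the $C_\ell$ are arbitrary real matrices with $n$ columns, not all zero. The \emph{workload constraint} with tolerance $\varepsilon>0$ is $C_1=C/\varepsilon$. By the triangle inequality, it implies
\begin{equation}\label{eq:env}
\max\{0,\sqrt{\bar w_p}-\varepsilon\}^2\le w_p\le(\sqrt{\bar w_p}+\varepsilon)^2 .
\end{equation}
This envelope depends only on the baseline, so assistance cannot move it. Further constraints can limit, for example, the deviation of the tracking error.

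\subsection{Arbitration Control Barrier Functions (ACBFs) and Their Loss}

Define
\[
p(e)\triangleq\max_\ell\sup_{t\ge0}|C_\ell\E^{At}e|,\qquad \Oset\triangleq\{e\in\Reals^n:p(e)\le1\}.
\]
The same formula defines a seminorm on $\mathbb C^n$, and $p(\E^{At}e)\le p(e)$ for $t\ge0$. The constraints~\eqref{eq:cons} survive disengagement exactly when $e\in\Oset$. Hence any filter that allows disengagement at every instant must keep $e$ in $\Oset$. The next lemma shows that nothing is lost by imposing the workload constraint in place of~\eqref{eq:env}.

\begin{lemma}\label{lem:exact}
Let $d_h\ne0$, and let the workload constraint be the only constraint. Suppose that $y_a=0$ for $t\ge t_1$. Then~\eqref{eq:env} holds for all $t\ge t_1$ and all $C^2$ continuations of $r$ if and only if $e(t_1)\in\Oset$.
\end{lemma}

\begin{proof}
Sufficiency follows from~\eqref{eq:dev}. If $e(t_1)\notin\Oset$, then $|Ce(t_2)|>\varepsilon$ for some $t_2>t_1$, whatever the reference. Choose a $C^2$ function $y$ that agrees with $\bar y_h$ to second order at $t_1$ and has $y(t_2)=\dot y(t_2)=0$. Driving the baseline with $r=(y-H\bar x)/d_h$ defines a $C^2$ continuation with $\bar y_h=y$. Then $\bar w_p(t_2)=0$ and $w_p(t_2)>\varepsilon^2$.
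\end{proof}

An ACBF is a barrier whose inequality holds on its safe set with $y_a=0$; see~\cite[Definition~1]{uy} and the earlier work cited there. For a nonnegative form $V$, homogeneity shows that $1-V(e)$ is an ACBF if and only if $\nabla V(e)Ae\le0$ for all $e$.

\begin{definition}
A nonnegative form $V$ of degree $2d$ is \emph{admissible} if $1-V$ is an ACBF and~\eqref{eq:cons} holds on $\{V\le1\}$. Its \emph{loss} is the least $\kappa\in[1,\infty]$ such that $\kappa^{-1}\Oset\subseteq\{V\le1\}$.
\end{definition}

An admissible form has $\{V\le1\}\subseteq\Oset$. It therefore has loss at most $\kappa$ if and only if
\begin{equation}\label{eq:sandwich}
p^{2d}\le V\le\kappa^{2d}p^{2d}.
\end{equation}

\section{Polynomial ACBF Design}
\label{sec:design}

The barrier will solve a convex program over $N\times N$ matrices, where
\[
N\triangleq\binom{n+d-1}{d}.
\]
Section~\ref{sec:kernel} represents each dual solution by an integral kernel $f$. The dual value is the pairing of $f$ with tensor powers of unassisted trajectories, and a direct estimate bounds it by $2N$. Sections~\ref{sec:scales} and~\ref{sec:traj} show that these tensor powers change their behavior on only $O(d^2n)$ time scales, although they contain up to $N$ modes. This improves the estimate to $c^d\sqrt{nN}$, which gives the optimal order.

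Write $\norm{g}_I=(|I|^{-1}\int_I|g|^2dt)^{1/2}$ for an interval $I$. We use the mean value theorem of Montgomery and Vaughan~\cite{mv}: if the points of a finite set $\Omega\subset\Reals$ are $\delta$-separated, then $\int_I|\sum_\Omega z_\omega\E^{\I\omega t}|^2dt$ differs from $|I|\sum|z_\omega|^2$ by at most $2\pi\delta^{-1}\sum|z_\omega|^2$. Thus, if $\Omega$ is $(16/a)$-separated and $|I|\ge a$,
\begin{equation}\label{eq:mv}
\tfrac12\sum_\Omega|z_\omega|^2\le\Big\lVert\sum_\Omega z_\omega\E^{\I\omega t}\Big\rVert_I^2\le\tfrac32\sum_\Omega|z_\omega|^2,
\qquad
\sum_\Omega\Big|\int_Ig\,\E^{\I\omega t}dt\Big|^2\le\tfrac32|I|\int_I|g|^2dt .
\end{equation}
The last inequality is the adjoint of the one before it. All three extend entrywise to vectors and matrices.

\subsection{Kernel Bounds}
\label{sec:kernel}

Let $\Lambda=c_\Lambda\,\mathbf 1_{[1,2]}*\mathbf 1_{[1,2]}$, with $c_\Lambda$ chosen so that $\int\Lambda(u)\,du/u=1$. For a finite union of intervals $J\subset(0,\infty)$, define the cutoff
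\[
\psi_J(t)\triangleq\int_J\Lambda(t/T)\,\frac{dT}{T}.
\]
It is additive in $J$, takes values in $[0,1]$, and satisfies $\int\psi_J\,dt/t=\int_JdT/T$. The support of $\psi_{[a,b]}$ lies in $[2a,4b]$.

The kernel in the next lemma is the central solution of a Nevanlinna--Pick problem~\cite{bgr}. The estimates use the factorization of its Hankel operator, in the spirit of Boyd and Doyle~\cite{bd} and Peller~\cite{peller}.

\begin{lemma}\label{lem:kernel}
Let $\bA\in\Reals^{N\times N}$ be Hurwitz, and suppose that $\bA Y+Y\bA^\tp+BB^\tp=GG^\tp$ with $Y\succ0$. Then there is a real matrix function $f$ such that
\begin{equation}\label{eq:kernel}
G=\int_0^\infty\E^{\bA t}Bf(t)\,dt,\qquad\int_0^\infty|f|\,dt\le2N,\qquad\int_0^\infty t|f|^2dt\le N .
\end{equation}
Moreover, for finitely many nonoverlapping intervals $J_g=[a_g,b_g]\subset(0,\infty)$ and finite $(16/a_g)$-separated sets $\Omega_g$,
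\begin{equation}\label{eq:samples}
\sum_g\sum_{\omega\in\Omega_g}|F_g(\omega)|^2\le cN,\qquad F_g(\omega)\triangleq\int_0^\infty\psi_{J_g}(t)f(t)\E^{\I\omega t}dt .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1} (Representation). Change state coordinates so that $Y=I$. Put $\Gamma=-\bA-BB^\tp$. Then $\Gamma+\Gamma^\tp=-BB^\tp-GG^\tp$, so $\E^{\Gamma t}$ is bounded for $t\ge0$. Integrating $\frac{d}{dt}(\E^{\bA t}\E^{\Gamma t})=-\E^{\bA t}BB^\tp\E^{\Gamma t}$ gives the representation in~\eqref{eq:kernel} with $f(t)=B^\tp\E^{\Gamma t}G$.

Let $\phi(t)=B^\tp\E^{\Gamma t}$ and $\chi(t)=\E^{\Gamma t}G$, so that $f(t+s)=\phi(t)\chi(s)$. Differentiating $\E^{\Gamma^\tp t}\E^{\Gamma t}$ and $\E^{\Gamma t}\E^{\Gamma^\tp t}$ shows that $\int\phi^\tp\phi\,dt\preceq I$ and $\int\chi\chi^\tp dt\preceq I$. Hence
\[
\int|f|\,dt=2\int|\phi(t)\chi(t)|\,dt\le2N,\qquad\int t|f|^2dt=\iint|\phi(t)\chi(s)|^2dt\,ds\le N .
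\]

\textit{Step 2} (Operator norm). For $\operatorname{Re}s>0$ and $z=(sI-\Gamma)^{-1}Gv$,
\[
2\operatorname{Re}s\,|z|^2+|B^\tp z|^2+|G^\tp z|^2=2\operatorname{Re}z^*Gv\le|G^\tp z|^2+|v|^2 .
\]
So the Laplace transform of $f$ has operator norm at most one. By continuity, so does its Fourier transform. For $t>0$ we have $\psi_{[a,b]}(t)=\Phi(t/b)-\Phi(t/a)$, where $\Phi(t)=\int_{|t|}^\infty\Lambda(u)\,du/u$. The function $\Phi$ is Lipschitz with compact support, so its Fourier transform is integrable. Fourier inversion gives $\norm{F_g(\omega)}_{\mathrm{op}}\le c$.

\textit{Step 3} (Nuclear norm). Put $\phi_T(\omega)=\int_T^{2T}\phi(t)\E^{\I\omega t}dt$, and define $\chi_T$ likewise. By the definition of $\Lambda$,
\[
F_g(\omega)=c_\Lambda\int_{J_g}\frac{\phi_T(\omega)\chi_T(\omega)}{T}\,\frac{dT}{T}.
\]
The nuclear norm satisfies $\norm{\phi_T\chi_T}_*\le(|\phi_T|^2+|\chi_T|^2)/2$. The last inequality in~\eqref{eq:mv} now gives
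\[
\sum_g\sum_{\omega\in\Omega_g}\norm{F_g(\omega)}_*\le c\int_0^\infty\!\!\int_T^{2T}(|\phi|^2+|\chi|^2)\,dt\,\frac{dT}{T}\le cN .
\]
Since $|F|^2\le\norm F_{\mathrm{op}}\norm F_*$ for every matrix $F$, \eqref{eq:samples} follows.
\end{proof}

\subsection{Time Scales}
\label{sec:scales}

Let $\lambda_j=-\alpha_j+\I\omega_j$, $j=1,\dots,n$, be the eigenvalues of $A$ with multiplicity. Let $\Sigma$ be the set of sums of $d$ of the $\omega_j$, with repetition allowed. Call an integer $k$ \emph{resonant} if two points of $\Sigma$ have their distance in $(2^{-k-1},2^{4-k})$.

Place one mark on each resonant integer. For each $j$, place one further mark on the integer $k$ with $2^{-k-1}<\alpha_j\le2^{-k}$. Set $L=32d$, and call an integer $k$ \emph{crowded} if $[k-q,k+q]$ contains more than $q/L$ marks for some integer $q\ge0$. Every marked integer is crowded. An interval $[2^k,2^{k'}]$ with integers $k<k'$ is \emph{quiet} if no integer in $[k,k']$ is crowded.

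\begin{lemma}\label{lem:count}
There are at most $cd^2n$ crowded integers.
\end{lemma}

\begin{proof}
We count resonant integers by an argument of Goemans, reported in~\cite{radzik}. Keep every sixth resonant integer, starting with the smallest, and suppose that $s\ge1$ are kept. They give vectors $z_1,\dots,z_s\in\mathbb Z^n$ of $\ell_1$ norm at most $2d$ such that, with $\omega=(\omega_1,\dots,\omega_n)$, the numbers $z_l^\tp\omega$ are positive and decrease by a factor of at least two at each step. Therefore the polyhedron
\[
\{v\in\Reals^n:z_s^\tp v\ge1,\ (z_l-2z_{l+1})^\tp v\ge0\text{ for }l<s\}
\]
is nonempty. A minimal face contains a point $v$ obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. The rows are integral with $\ell_1$ norm at most $6d$, and only one right-hand side is nonzero. Cramer's rule and Hadamard's inequality give $|v_j|\le(6d)^{n-1}$. Hence $2^{s-1}\le z_1^\tp v\le2d(6d)^{n-1}$, and $s\le n\log_2(6d)\le3dn$. There are thus at most $19dn$ marks.

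Each crowded integer is the center of an integer interval whose cardinality is at most $3L$ times its number of marks. By the Vitali covering lemma, a disjoint subfamily covers all crowded integers after its intervals are tripled. Their number is at most $9L\cdot19dn$.
\end{proof}

On a quiet interval, nearby frequencies can be merged. To measure the error, define for a vector-valued trigonometric polynomial $U=\sum_{\omega\in\Sigma}U_\omega\E^{\I\omega t}$ the Poisson mean
\[
\mu_T(U)^2\triangleq\int_\Reals\frac{T\,|U(t)|^2}{\pi(T^2+t^2)}\,dt=\sum_{\omega,\omega'}\langle U_\omega,U_{\omega'}\rangle\,\E^{-T|\omega-\omega'|}.
\]

\begin{lemma}\label{lem:merge}
Let $0<T\le T'$, and suppose that no distance between points of $\Sigma$ lies in $(1/T',16/T)$. Then $\Sigma$ splits into clusters of diameter at most $1/T'$ that are at least $16/T$ apart. Obtain $U^\flat$ from $U$ by moving each frequency to the least point of its cluster. Then
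\begin{align}
\mu_T(U-U^\flat)&\le2(T/T')^{1/2}\mu_{T'}(U),\label{eq:merge}\\
\mu_T(U)&\le13\Big(\sup_{[0,T]}|U|+(T/T')^{1/2}\mu_{T'}(U)\Big).\label{eq:rec}
\end{align}
\end{lemma}

\begin{proof}
Put $\delta=1/T'$. Being within distance $\delta$ is an equivalence relation on $\Sigma$, because $2\delta<16/T$. Its classes are the clusters.

The function $\E^{-T|\omega-\omega'|}$ is the reproducing kernel of the Sobolev space $H^1(\Reals)$ with norm $\norm\Psi_T^2=\frac12\int(T|\Psi|^2+T^{-1}|\Psi'|^2)$. Hence $\mu_T(U)$ is the supremum of $|\sum\langle U_\omega,\Psi(\omega)\rangle|$ over vector-valued $\Psi$ with $\norm\Psi_T\le1$. Given $\Psi$, define for the least point $\omega$ of each cluster
\[
\tilde\Psi(\omega+s)=\tilde\Psi(\omega+2\delta-s)=\Psi(\omega+s)-\Psi(\omega),\qquad0\le s\le\delta,
\]
and let $\tilde\Psi=0$ elsewhere. Pairing $U-U^\flat$ with $\Psi$ is the same as pairing $U$ with $\tilde\Psi$. Also $\int|\tilde\Psi'|^2\le2\int|\Psi'|^2$ and $\int|\tilde\Psi|^2\le\delta^2\int|\tilde\Psi'|^2$. Thus $\norm{\tilde\Psi}_{T'}^2\le4\delta T\norm\Psi_T^2$, which proves~\eqref{eq:merge}.

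The frequencies of $U^\flat$ are $(16/T)$-separated. Summing the rows of the kernel matrix and using~\eqref{eq:mv} gives $\mu_T(U^\flat)^2\le2\sum|U^\flat_\omega|^2\le4\norm{U^\flat}_{[0,T]}^2$. Since $\norm\cdot_{[0,T]}\le\sqrt{2\pi}\,\mu_T(\cdot)$,
\[
\mu_T(U)\le2\sup_{[0,T]}|U|+(1+2\sqrt{2\pi})\,\mu_T(U-U^\flat).
\]
Substituting~\eqref{eq:merge} proves~\eqref{eq:rec}.
\end{proof}

\subsection{Unassisted Trajectories on Quiet Intervals}
\label{sec:traj}

The constants in the next result depend neither on $n$ nor on the length of the interval.

\begin{proposition}\label{prop:quiet}
For each quiet interval $[a,b]$ there is a $(16/a)$-separated set $\Omega\subseteq\Sigma$ with the following property. For every $\ell$ and $e\in\Oset$, the function $h(t)=(C_\ell\E^{At}e)^{\otimes d}$ has an approximation $P(t)=\sum_{\omega\in\Omega}P_\omega\E^{\I\omega t}$ such that
\begin{equation}\label{eq:quiet}
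\sum_\Omega|P_\omega|^2\le c^d,\qquad\int_a^{4b}|h-P|^2\,\frac{dt}{t}\le c^d .
\end{equation}
\end{proposition}

\begin{proof}
There are no marks in $[\log_2a,\log_2b]$. Hence no distance in $\Sigma$ lies in $(1/b,16/a)$. Let $\Omega$ consist of the least points of the resulting clusters.

Call an eigenvalue \emph{fast} if its mark is below $\log_2a$, and \emph{slow} otherwise. Number the fast ones $1,2,\dots$ by increasing decay rate, and separately number the slow ones by decreasing decay rate. Since $\log_2a$ and $\log_2b$ are not crowded,
\begin{equation}\label{eq:lac}
\alpha_j\ge2^{jL-1}/a\ge4^j/a\quad\text{(fast)},\qquad\alpha_j\le2^{-jL}/b\quad\text{(slow)}.
\end{equation}
Put $\theta=1/(8d)$ and $\epsilon(T)=a/T+(T/b)^\theta$. In Steps 1--3, fix a power of two $T\in[a,b]$.

\textit{Step 1} (Fast modes). Let $\tau_j=2^{-j}T$ for each fast eigenvalue, and set
\[
v=\E^{A(T-\sum\tau_j)}\prod_{\text{fast}}\big(\E^{A\tau_j}-\E^{\lambda_j\tau_j}I\big)\,e .
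\]
By~\eqref{eq:lac}, $\sum\E^{-\alpha_j\tau_j}\le\sum_{j\ge1}\E^{-2^jT/a}\le a/(2T)$. Expanding the product gives
\[
p(v-\E^{AT}e)\le\prod_{\text{fast}}(1+\E^{-\alpha_j\tau_j})-1\le a/T,\qquad\text{so}\quad p(v)\le2 .
\]

\textit{Step 2} (Slow modes). For each slow eigenvalue put
\[
R_j=\alpha_j\big((\alpha_j+\I\omega_j)I-A\big)^{-1}=\alpha_j\int_0^\infty\E^{-(\alpha_j+\I\omega_j)t}\E^{At}dt .
\]
This operator does not increase $p$, and $(A-\I\omega_jI)R_j=\alpha_j(R_j-I)$. Each $I-2R_j$, like each factor in Step~1, is the corresponding $A-\lambda_jI$ times a function of $A$. By the Cayley--Hamilton theorem, $\prod_{\text{slow}}(I-2R_j)v=0$. Telescoping, as in a Takenaka--Malmquist expansion, gives
\[
v=\sum_{\text{slow}}v_j,\qquad v_j=2R_j\prod_{l<j}(I-2R_l)\,v .
\]
Here $p(v_j)\le4\cdot3^{j-1}$ and $p((A-\I\omega_jI)v_j)\le8\cdot3^{j-1}\alpha_j$. Therefore, for $t\ge0$,
\[
p(\E^{At}v_j-\E^{\I\omega_jt}v_j)\le8\cdot3^{j-1}\min\{1,\alpha_jt\}\le8\cdot3^{j-1}16^{-j}(t/b)^\theta,
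\]
where we used $\min\{1,y\}\le y^\theta$ and~\eqref{eq:lac}. Summing, the function $u(t)=\sum\E^{\I\omega_jt}v_j$ satisfies
\[
p\big(\E^{A(T+t)}e-u(t)\big)\le a/T+(t/b)^\theta,\qquad t\ge0 .
\]
The trigonometric polynomial $U=(C_\ell u)^{\otimes d}$ has frequencies in $\Sigma$, and consequently
\begin{align}
|U(t)|&\le3^d\max\{1,t/b\}^{1/8},&&t\ge0,\label{eq:growth}\\
|h(T+t)-U(t)|&\le c^d\epsilon(T),&&0\le t\le7T.\label{eq:local}
\end{align}

\textit{Step 3} (Merging frequencies). The mean $\mu_b(U)$ involves negative times, which~\eqref{eq:growth} does not control. We bound it by iterating~\eqref{eq:rec}. Set $T_0=b$. If $\log_2T_s$ is resonant, let $T_{s+1}=2T_s$. Otherwise let $\log_2T_{s+1}$ be the next resonant integer; if there is none, let $T_{s+1}=\infty$ and stop.

Inequality~\eqref{eq:rec} holds for every pair $(T_s,T_{s+1})$. In the resonant case it follows from $\mu_{T_s}\le\sqrt2\,\mu_{2T_s}$. In the other case Lemma~\ref{lem:merge} applies. At the last step the second term vanishes, because $\mu_{T'}(U)$ stays bounded as $T'\to\infty$.

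At least $s/2$ of the integers $\log_2T_0,\dots,\log_2T_s$ are resonant. Since $\log_2b$ is not crowded, $T_s/b\ge2^{Ls/2}\ge2^{16s}$. With~\eqref{eq:growth}, and summing over the finite $T_s$, we obtain
\[
\mu_b(U)\le\sum_s13^{s+1}(b/T_s)^{1/2}\,3^d(T_s/b)^{1/8}\le13\cdot3^d\sum_{s\ge0}(13/64)^s\le17\cdot3^d .
\]
Now~\eqref{eq:merge} with $T'=b$ gives $\norm{U-U^\flat}_{[0,7T]}\le c^d(T/b)^{1/2}$. By~\eqref{eq:local}, the function $P^{(T)}(t)=U^\flat(t-T)$, whose frequencies lie in $\Omega$, satisfies
\begin{equation}\label{eq:PT}
\norm{h-P^{(T)}}_{[T,8T]}\le c^d\epsilon(T).
\end{equation}

\textit{Step 4} (One approximation for all $T$). Since $|h|\le1$ and $\epsilon\le2$, \eqref{eq:mv} and~\eqref{eq:PT} bound the norm of the coefficient vector of $P^{(T)}$ by $c^d$. Comparing $P^{(T)}$ and $P^{(2T)}$ on $[2T,4T]$ shows in the same way that their coefficient vectors differ by at most $c^d\epsilon(T)$.

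Let $T_*$ minimize $\epsilon$ over the powers of two in $[a,b]$, and put $P=P^{(T_*)}$. The two terms of $\epsilon$ form geometric sequences with ratios $1/2$ and $2^\theta$. Hence the sum of $\epsilon$ over the powers of two between $T$ and $T_*$ is at most $cd(\epsilon(T)+\epsilon(T_*))\le cd\,\epsilon(T)$. Using~\eqref{eq:mv} again, $\norm{h-P}_{[T,8T]}\le c^d\epsilon(T)$ for every such $T$. These intervals cover $[a,4b]$, and $\sum_T\epsilon(T)^2\le cd$. This proves~\eqref{eq:quiet}.
\end{proof}

\subsection{Polynomial Deviation Barrier}

\begin{theorem}\label{thm:barrier}
There is an absolute constant $c_*$ with the following property. For every Hurwitz $A\in\Reals^{n\times n}$, all constraints~\eqref{eq:cons} and every $d\ge1$, there is an admissible sum-of-squares form $V$ of degree $2d$ whose loss is strictly less than
\begin{equation}\label{eq:kappa}
\kappa_{n,d}\triangleq\min\Big\{c_*(1+n/d)^{\frac12+\frac1{2d}},\ (3N)^{1/d}\Big\}.
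\end{equation}
The form depends only on $e$ modulo $\ker p$. Whenever $p(e)>0$, it satisfies $\nabla V(e)Ae<0$ and $V(e)>|C_\ell e|^{2d}$ for all $\ell$.
\end{theorem}

\begin{proof}
The subspace $\ker p$ is $A$-invariant, and~\eqref{eq:kappa} increases with $n$. Passing to the quotient, we may assume that $p$ is a norm.

\textit{Step 1} (Convex program). Identify the symmetric tensors of order $d$ with $\Reals^N$, and write $\xi(e)=e^{\otimes d}$. Define $\bA$ and $\bC_\ell$ by $\E^{\bA t}\xi(e)=\xi(\E^{At}e)$ and $\bC_\ell\xi(e)=(C_\ell e)^{\otimes d}$. The matrix $\bA$ is Hurwitz, so the program
\begin{equation}\label{eq:sdp}
K^2\triangleq\inf_W\max_{e\in\Oset}\xi(e)^\tp W\xi(e)\quad\text{s.t.}\quad\bA^\tp W+W\bA\prec0,\quad W\succ\bC_\ell^\tp\bC_\ell\ \text{ for all }\ell
\end{equation}
is feasible. Each feasible symmetric $W$ gives an admissible sum of squares $V=\xi^\tp W\xi$ with the stated strict inequalities. By~\eqref{eq:sandwich}, its loss can be made arbitrarily close to $K^{1/d}$.

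\textit{Step 2} (Duality). Let $\mathcal Z$ be the convex hull of the matrices $\xi(e)\xi(e)^\tp$ with $e\in\Oset$. It is compact, so the minimax theorem gives $Z\in\mathcal Z$ with $K^2=\inf_W\trace(WZ)$. This semidefinite program is strictly feasible. Its dual therefore has a solution $Y\succeq0$, $Z_\ell\succeq0$:
\[
\bA Y+Y\bA^\tp+Z=\sum_\ell Z_\ell,\qquad K^2=\sum_\ell\trace(\bC_\ell Z_\ell\bC_\ell^\tp).
\]
The vectors $\xi(e)$ span $\Reals^N$, so $\mathcal Z$ contains some $Z'\succ0$. Let $Y'\succ0$ solve $\bA Y'+Y'\bA^\tp=-Z'$. Write $(Z+Z')/2=BB^\tp$, where $B$ has columns $\sqrt{\pi_j}\,\xi(e_j)$ with $e_j\in\Oset$ and $\sum\pi_j=1$. Write $Z_\ell/2=G_\ell G_\ell^\tp$ and $G=[G_1\ \cdots\ G_m]$. Lemma~\ref{lem:kernel} applies with $(Y+Y')/2\succ0$ and gives a kernel $f$.

Choose matrices $X_\ell$ with $\sum|X_\ell|^2=1$ and $\sum\trace(X_\ell^\tp\bC_\ell G_\ell)=K/\sqrt2$. Then
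\begin{equation}\label{eq:pair}
\frac K{\sqrt2}=\int_0^\infty\trace\big(h(t)^\tp f(t)\big)\,dt,
\end{equation}
where the $j$th row of the $\ell$th column block of $h(t)$ is $\sqrt{\pi_j}\,\big((C_\ell\E^{At}e_j)^{\otimes d}\big)^\tp X_\ell$. The weights $\pi_j|X_\ell|^2$ sum to one. Hence $|h|\le1$, and applying Proposition~\ref{prop:quiet} to each pair $(j,\ell)$ shows that this $h$ also has approximations satisfying~\eqref{eq:quiet}. From~\eqref{eq:kernel} and~\eqref{eq:pair} we get $K\le2\sqrt2N<3N$.

\textit{Step 3} (Sharp estimate). Let $J=[2^{-q},2^q]$ for a positive integer $q$. Split $J$ into its maximal quiet subintervals $J_1,J_2,\dots$ and a remainder $J_0$. By Lemma~\ref{lem:count}, both the number of these subintervals and $\int_{J_0}dT/T$ are at most $cd^2n$. Let $P_g=\sum_{\Omega_g}P_{g,\omega}\E^{\I\omega t}$ approximate $h$ on $J_g$, and write
\[
\psi_Jh=\sum_{g\ge1}\psi_{J_g}P_g+\tilde h,\qquad\tilde h=\psi_{J_0}h+\sum_{g\ge1}\psi_{J_g}(h-P_g).
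\]
The cutoffs are nonnegative with sum at most one. Convexity and~\eqref{eq:quiet} therefore give
\[
\int|\tilde h|^2\frac{dt}t\le\int\psi_{J_0}\frac{dt}t+\sum_{g\ge1}\int\psi_{J_g}|h-P_g|^2\frac{dt}t\le c^dn,\qquad\sum_{g,\omega}|P_{g,\omega}|^2\le c^dn .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:kernel} and~\eqref{eq:samples},
\begin{align*}
\Big|\int\psi_J\trace(h^\tp f)\,dt\Big|
&\le\Big(\sum_{g,\omega}|P_{g,\omega}|^2\sum_{g,\omega}|F_g(\omega)|^2\Big)^{1/2}+\Big(\int|\tilde h|^2\frac{dt}t\int t|f|^2dt\Big)^{1/2}\\
&\le c^d\sqrt{nN}.
\end{align*}
Letting $q\to\infty$ gives $K\le c^d\sqrt{nN}$ by dominated convergence. Finally, $N\le\E^d(1+n/d)^d$ and $n\le d(1+n/d)$. Hence $K^{1/d}\le c(1+n/d)^{1/2+1/(2d)}$, and any $c_*>c$ will do.
\end{proof}

\begin{remark}
The second term in~\eqref{eq:kappa} is explicit. It gives $\kappa_{n,n}<4$ for every $n$. Since $N\le(d+1)^{n-1}$, it also gives $\kappa_{n,d}\to1$ as $d\to\infty$ for fixed $n$. The program~\eqref{eq:sdp} is solved once, offline. It is convex but semi-infinite, and we make no claim about its running time.
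\end{remark}

\subsection{Safety Filter with Guaranteed Assistance}

For $\gamma>0$, the filter is
\begin{equation}\label{eq:qp}
y_a^\star=\arg\min_{y_a\in Y_a}|y_a-y_{a,\mathrm{nom}}|^2\quad\text{s.t.}\quad\nabla V(e)(Ae+B_ay_a)\le\gamma\big(1-V(e)\big).
\end{equation}
Let $\hat y$ be the projection of $y_{a,\mathrm{nom}}$ onto $Y_a$, and let $\beta(e)\triangleq\gamma(1-V(e))-\nabla V(e)Ae$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $V$ be given by Theorem~\ref{thm:barrier}.
\begin{enumerate}
\item[(i)] On $\{V\le1\}$, the input $y_a=0$ is feasible for~\eqref{eq:qp}, $\beta(e)>0$, and
\begin{equation}\label{eq:closed}
y_a^\star=\frac{\beta(e)}{\max\{\beta(e),\,\nabla V(e)B_a\hat y\}}\,\hat y .
\end{equation}
\item[(ii)] If $V(e(t_0))\le1$, the closed loop has a unique Carath\'eodory solution on $[t_0,\infty)$, and $V(e(t))\le1$ throughout. The constraints~\eqref{eq:cons} hold for all $t\ge t_0$, even if assistance is switched off at an arbitrary time. If they include the workload constraint, so does the envelope~\eqref{eq:env}.
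\item[(iii)] There is a finite $\gamma_0$, independent of $r$ and $y_{a,\mathrm{nom}}$, such that for $\gamma\ge\gamma_0$ we have $y_a^\star=\hat y$ on $\kappa_{n,d}^{-1}\Oset$. In particular, let $e(t_0)=0$, and let $y(\cdot)$ be any measurable $Y_a$-valued assistance that could be switched off at any time without violating~\eqref{eq:cons}. Then the command $y(\cdot)/\kappa_{n,d}$ passes through the filter unchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both terms of $\beta$ are nonnegative on $\{V\le1\}$. The first is positive if $V<1$, and the second is positive if $V=1$. The constraint reads $\nabla V(e)B_ay_a\le\beta(e)$, so zero is feasible. If $\hat y$ is feasible, it is optimal. Otherwise the optimum is the boundary point of the constraint between $0$ and $\hat y$. This gives~\eqref{eq:closed}.

(ii) On the open set $\{\beta>0\}$, the feedback~\eqref{eq:closed} is bounded, measurable in $t$, and locally Lipschitz in $e$, uniformly on bounded time intervals. There is thus a unique maximal solution in this set. Along any solution, $\frac d{dt}(1-V)\ge-\gamma(1-V)$ almost everywhere, so $V\le1$ persists. The solution therefore stays in a closed subset of $\{\beta>0\}$. It is bounded because $A$ is Hurwitz and $Y_a$ is compact, and hence it is global. The remaining claims follow from $\{V\le1\}\subseteq\Oset$.

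(iii) The loss of $V$ is strictly less than $\kappa_{n,d}$, so $V\le\vartheta$ on $\kappa_{n,d}^{-1}\Oset$ for some $\vartheta<1$. This set is compact modulo $\ker p$, so
\[
\gamma_0\triangleq(1-\vartheta)^{-1}\max\big\{|\nabla V(e)B_ay|:e\in\kappa_{n,d}^{-1}\Oset,\ y\in Y_a\big\}
\]
is finite. For $\gamma\ge\gamma_0$, every input in $Y_a$ is feasible on this set. The deviation $e_y$ caused by $y(\cdot)$ stays in $\Oset$. By linearity, $e_y/\kappa_{n,d}$ solves the closed loop with command $y/\kappa_{n,d}$ and no intervention. By (ii), it is the only solution.
\end{proof}

The new barrier can also be combined with the dynamic envelope $[w_L,w_U]$ of~\cite{uy}. There, $S$ has rows $H$, $HA$, $HA^2$, the Gramian $W_o$ solves $A^\tp W_o+W_oA=-S^\tp S$, and the tube is $e^\tp W_oe\le\eta^2$. The two workload constraints of that QP read
\begin{equation}\label{eq:old}
M\pm\big(\Delta+2\dot y_hHAB_ay_a\big)\ge0 .
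\end{equation}
By \cite[Lemma~3 and Proposition~1]{uy}, the mismatch $\Delta$ is a quadratic polynomial in $Se$, and $|\Delta|\le2sL_o+s^2\rho_Q$ whenever $e^\tp W_oe\le s^2$. Here $L_o\ge0$ depends only on the baseline and the reference, $\rho_Q$ bounds the quadratic part of $\Delta$ relative to $e^\tp W_oe$, and $M$ is the value of this bound at $s=\eta$.

\begin{corollary}
Consider the model of~\cite{uy} with $d_h\ne0$, under Assumption~\ref{ass}. Apply Theorem~\ref{thm:barrier} to the single constraint $|C_1e|^2=\eta^{-2}\min\{v^\tp W_ov:Sv=Se\}$, and append~\eqref{eq:old} to~\eqref{eq:qp}. On the set $\{V\le1,\ w_L\le w_p\le w_U\}$, zero assistance is feasible. Solutions starting in this set exist uniquely for all time and remain in it. The corresponding set $\Oset$ contains the tube of~\cite{uy}.
\end{corollary}

\begin{proof}
The tube is invariant without assistance and satisfies $|C_1e|\le1$, so it lies in $\Oset$. In this model $HB_a=0\ne HAB_a$, so some $e$ has $He=1$ and $HAe=0$. The quadratic part of $\Delta$ at this $e$ equals the contraction rate of the envelope. Hence $\rho_Q>0$.

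On $\{V\le1\}$ we have $|C_1e|<1$, and therefore $|\Delta|<M$. All three constraints thus have positive slack at $y_a=0$. The optimizer is $\hat y$ times the least of three factors of the form in~\eqref{eq:closed}, so it is locally Lipschitz in $e$. The proof of Theorem~\ref{thm:main}(ii) now applies to each of the three barriers.
\end{proof}

\section{Case Study: Worst-Case Pilot--Plant Loops}
\label{sec:case}

\subsection{System Description}

Call~\eqref{eq:loop} a \emph{standard loop} if it has the structure used in~\cite{uy}: a stable plant of relative degree two in feedback with a pilot $k_p(T_ps+1)/(T_zs+1)$ with positive parameters, such that $A$ is Hurwitz.

\begin{lemma}\label{lem:realize}
Let $D$ be a real monic Hurwitz polynomial of degree $n\ge3$ with a simple real root. There is a standard loop with characteristic polynomial $D$ and with $(A,H)$ observable.
\end{lemma}

\begin{proof}
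Choose $\zeta>0$ with $D(-\zeta)\ne0$. For small $k>0$ we can write $D(s)-k(s+\zeta)^{n-2}=(s+\sigma)D_p(s)$, with $\sigma>0$ and $D_p$ Hurwitz. Take the pilot $(s+\zeta)/(s+\sigma)$ and the plant $k(s+\zeta)^{n-3}/D_p(s)$. The transfer function from $y_a$ to $y_h$ is $-k(s+\zeta)^{n-2}/D(s)$. It has no cancellation, so the $n$-state realization is minimal.
\end{proof}

\subsection{Lower Bounds on the Loss}

We use the symmetrization method of Minsky and Papert~\cite{mp}.

\begin{lemma}\label{lem:sym}
Let $Q$ be a polynomial on $\Reals^k$ of degree at most $2q$, where $0\le q\le k$. Let $\bar Q(j)$ be its mean over the vectors in $\{0,\pm1\}^k$ with exactly $j$ nonzero entries. Then
\[
|\bar Q(k)|\le\frac{(2k)^q}{q!}\max_{0\le j\le q}|\bar Q(j)| .
\]
\end{lemma}

\begin{proof}
A monomial with an odd exponent has mean zero. Any other monomial involves $l\le q$ variables and has mean $\binom jl/\binom kl$. So $\bar Q$ is a polynomial in $j$ of degree at most $q$. For the nodes $0,\dots,q$, the $j$th Lagrange basis polynomial has modulus at most $k^q/(j!(q-j)!)$ at $k$. Summing over $j$ proves the claim.
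\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $d\ge1$.
\begin{enumerate}
\item[(a)] For some standard loop with $n$ states, with the workload constraint and finitely many further linear constraints, every admissible form of degree $2d$ has loss at least $\frac1{10}(n/d)^{\frac12+\frac1{2d}}$.
\item[(b)] For some standard loop with $n$ states and the workload constraint alone, every admissible form of degree $2d$ has loss at least $\frac1{10}(n/d)^{\frac12}$.
\end{enumerate}
The forms need not be convex or sums of squares.
\end{theorem}

\begin{proof}
(a) The loss is at least one, so we may assume $d\le n$. We use widely separated real modes, as in the quadratic example of~\cite{abate}, but with different constraints. By Lemma~\ref{lem:realize}, there is a standard loop that reads $A=-\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ in modal coordinates $z$, where $\alpha_k=\tau^{n+1-k}$ and $0<\tau<1$. Choose linear constraints that describe the unit ball of
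\[
\norm z\triangleq|z_1-z_2|+\dots+|z_{n-1}-z_n|+|z_n| ,
\]
with the coordinates scaled so that they imply the workload constraint. Let $\Pi_k$ keep the first $k$ coordinates and set the others to zero. Then $\norm{\Pi_kz}\le\norm z$, and $\E^{At}$ is a convex combination of $\Pi_0,\dots,\Pi_n$. Hence $p=\norm\cdot$ for every $\tau$.

Suppose that admissible forms of loss at most $\kappa$ exist along a sequence $\tau\to0$. By~\eqref{eq:sandwich}, a subsequence converges to a form $V$ that also satisfies~\eqref{eq:sandwich}. For $1\le k<n$ and $t=(\alpha_k\alpha_{k+1})^{-1/2}$ we have $\E^{At}\to\Pi_k$. Thus $V(\Pi_kz)\le V(z)$ for all $z$, and this is also true for $k=0$.

The polynomial $V(\Pi_kz)-V(\Pi_{k-1}z)$ is therefore nonnegative, and it vanishes when $z_k=0$. So it equals $z_k^2Q_k(z)$ for a nonnegative form $Q_k$ of degree $2d-2$. Since $V=\sum z_k^2Q_k$,
\[
\sum_kQ_k\le V\le9\sum_kQ_k\qquad\text{on }\{1,2,3\}^n .
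\]
Put $Q(s)=\sum_kQ_k(2\mathbf1+s)$, where $\mathbf 1$ is the all-ones vector. If $s\in\{0,\pm1\}^n$ has at most $d-1$ nonzero entries, then $\norm{2\mathbf1+s}\le2d$, so $0\le Q(s)\le(2d\kappa)^{2d}$. For uniform $s\in\{\pm1\}^n$, the mean of $\norm{2\mathbf1+s}$ is $n+1$, so Jensen's inequality gives $\bar Q(n)\ge n^{2d}/9$. Lemma~\ref{lem:sym} with $q=d-1$ yields
\[
\frac{n^{2d}}9\le\frac{(2n)^{d-1}}{(d-1)!}(2d\kappa)^{2d}\le\frac d{2n}\Big(\frac{2\E n}d\Big)^d(2d\kappa)^{2d}.
\]
Hence $\kappa\ge(36\E)^{-1/2}(n/d)^{1/2+1/(2d)}$. Since $36\E<100$, the claim holds for all sufficiently small $\tau$.

(b) Let $k=\lfloor(n-1)/2\rfloor\ge n/4$. We may assume $d\le k$ and, by scaling, $\varepsilon=1$. Choose rationally independent $\omega_1,\dots,\omega_k\in(0,\frac12)$. Apply Lemma~\ref{lem:realize} with the roots $-\alpha\pm\I\omega_j$, where $0<\alpha<\frac12$, and one or two distinct negative real roots. By observability, there is a linear map $z\mapsto e(z)$ on $\Reals^k$ with
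\[
H\E^{At}e(z)=\E^{-\alpha t}\sum_jz_j\cos\omega_jt .
\]
Then $p(e(z))\le\sqrt2\sum|z_j|$. By Kronecker's theorem, for small enough $\alpha$ we also have $p(e(z))\ge k/\sqrt2$ for all $z\in\{\pm1\}^k$. If $V$ is admissible with loss $\kappa$, Lemma~\ref{lem:sym} applied to $V(e(z))$ with $q=d$ gives
\[
(k^2/2)^d\le(2\E k/d)^d(\sqrt2\,d\kappa)^{2d}.
\]
Therefore $\kappa^2\ge k/(8\E d)\ge n/(100d)$.
\end{proof}

Since every loss is at least one, part (a) matches Theorem~\ref{thm:barrier} up to an absolute constant for all $n\ge3$ and $d\ge1$. Part (b) matches it for $d\ge\ln n$, where $(1+n/d)^{1/(2d)}$ is bounded.

\subsection{Comparison with the Gramian Tube}

\begin{proposition}
Fix $n\ge3$, and impose the workload constraint alone. The loss of the form $e^\tp W_oe/\eta^2$ used in~\cite{uy} is unbounded over standard loops with $n$ states, however $\eta$ is chosen to make the form admissible.
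\end{proposition}

\begin{proof}
By Lemma~\ref{lem:realize}, take a standard loop whose eigenvalues include $-1$ and $-\tau$. An eigenvector $e$ for the eigenvalue $-\alpha$, normalized by $He=1$, satisfies
\[
\varepsilon^2p(e)^2=1+\alpha^2,\qquad e^\tp W_oe=\frac{1+\alpha^2+\alpha^4}{2\alpha}.
\]
The ratio of the second quantity to the first is $3/4$ at $\alpha=1$ and at least $1/(2\tau)$ at $\alpha=\tau$. By~\eqref{eq:sandwich}, the loss is at least $\sqrt{2/(3\tau)}$, which diverges as $\tau\to0$.
\end{proof}

On the same loops, the filter of Theorem~\ref{thm:main} loses at most $\kappa_{n,d}$ for every $\tau$.

\section{Conclusion}

For known stable linear pilot--plant models, a baseline-anchored filter can guarantee a share of the safe assistance in addition to feasibility and invariance. With homogeneous barriers of degree $2d$, the worst-case loss has the exact order $(1+n/d)^{1/2+1/(2d)}$. The bound does not depend on the stability margin or on the number of constraints. We have not optimized the absolute constant, and we have not determined the order for the workload constraint alone when $d$ is much smaller than $\ln n$. The lower bounds do not cover inhomogeneous or nonpolynomial barriers.

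\end{document}
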